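\documentclass[12pt, fleqn]{article}
\usepackage{amssymb,amsmath,amsfonts,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{defn}{Definition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\Fb}{\overline F}
\newcommand{\Gb}{\overline G}

\title{\bf A Closure Theorem for Decreasing Mean Time to Failure in Age Replacement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A life distribution has decreasing mean time to failure (DMTTF) if earlier planned replacement never shortens the expected time to a failure in service. We prove that every coherent system of independent DMTTF components is DMTTF. More generally, so is every increasing subhomogeneous function of independent DMTTF lifetimes. We place the DMTTF class and the increasing failure rate average (IFRA) class in one nested family, and show that the members closed under coherent systems are exactly those from IFRA to DMTTF. For components with non-monotonic mean time to failure, we bound the ages at which the trend can change for the system.

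\noindent{\bf Keywords}: Coherent system, DMTTF distribution, IDMTTF distribution, IFRA closure theorem, Optimal replacement age, Subhomogeneous function.
\end{abstract}

\section{Introduction}

Under age replacement, a unit is renewed when it fails and also when it reaches a planned age $t$. Suppose that a new unit has lifetime $X$, with distribution function $F$ and reliability function $\Fb=1-F$. The expected time until a failure first occurs in service is
\begin{equation*}
M_X(t)=\frac{\int_0^t\Fb(x)\,dx}{F(t)},\qquad t>0
\end{equation*}
(Barlow and Proschan, 1965). This is the mean time to failure (MTTF) function, and $X$ is called DMTTF when $M_X$ is decreasing. Throughout, ``increasing'' and ``decreasing'' are meant in the weak sense.

The DMTTF class lies between the IFRA class and the new better than used in expectation (NBUE) class:
\begin{equation*}
\mbox{IFRA}\Longrightarrow\mbox{DMTTF}\Longrightarrow\mbox{NBUE}
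\end{equation*}
(Klefsj\"o, 1982; Knopik, 2006). Further properties and tests are given by Li and Xu (2008) and Kayid et al. (2013). Two non-monotonic versions are due to Izadi et al. (2018).

\begin{defn}
A lifetime $X$ is IDMTTF with turning point $\tau\ge0$ if $M_X$ increases on $(0,\tau]$ and decreases on $(\tau,\infty)$. It is DIMTTF if the two directions are interchanged.
\end{defn}

The IDMTTF class contains the bathtub failure rate (BFR) distributions, and its turning point is a natural choice of replacement age. Izadi and Fathimanesh (2018) constructed tests of exponentiality against both classes. Khan et al. (2021) examined the IDMTTF class under shock models and reliability operations.

The unit on test is usually a system, and this raises a question about what a trend change means. Can a rise in the MTTF be produced by the structure of the system alone? For the failure rate, structure does produce trend changes: two exponential components with different means, placed in parallel, have a failure rate that rises and then falls (Barlow and Proschan, 1975). For the MTTF, the question is whether the DMTTF class is closed under the formation of systems.

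Few ageing classes are closed in this sense. Birnbaum et al. (1966) proved that coherent systems of independent IFRA components are IFRA, and Esary et al. (1970) proved the same for the new better than used (NBU) class. The increasing failure rate and NBUE classes are not closed. Block and Savits (1976, 1980) extended the IFRA theorem to sums and then to the functions in the following definition, and Ross (1979) extended it to multistate components.

\begin{defn}
A function $\psi:(0,\infty)^n\to(0,\infty)$ is subhomogeneous if $\psi(c\mathbf x)\ge c\,\psi(\mathbf x)$ for all $\mathbf x$ and all $0<c<1$.
\end{defn}

For the DMTTF class, Knopik (2005, 2006) proved closure under series systems, parallel systems and convolution. Izadkhah et al. (2022) studied preservation for systems whose components are identically distributed and possibly dependent. To our knowledge, closure under general coherent systems has remained open, even for a 2-out-of-3 system with non-identical components.

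In this paper we prove that, for every increasing subhomogeneous $\psi$,
\begin{equation*}
X_1,\ldots,X_n\mbox{ independent and DMTTF}\ \Longrightarrow\ \psi(X_1,\ldots,X_n)\mbox{ is DMTTF}.
\end{equation*}
No continuity of the distributions is needed. The result covers all coherent systems and contains the three closure results of Knopik just mentioned. It does not follow from the IFRA or NBU theorems, since a DMTTF lifetime need not be NBU. Nor does the whole IFRA theory carry over: we show that the DMTTF version of Ross's theorem is false.

Section 2 contains the closure theorem. In Section 3 we prove an inequality for coherent systems with arbitrary independent components. We deduce that IFRA and DMTTF are the smallest and the largest closed members of a one-parameter family of ageing classes. Section 4 treats systems of DIMTTF and IDMTTF components.

\section{Closure of the DMTTF class}

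Lifetimes are positive and finite, and may have atoms. For a lifetime $X$ with distribution function $F$, put
\begin{equation*}
K_X(t)=\int_0^t\Fb(x)\,dx=E\min(X,t),\qquad \rho_X(t)=\frac{F(t)}{K_X(t)}=\frac1{M_X(t)} .
\end{equation*}
Thus $X$ is DMTTF if and only if $\rho_X$ is increasing. In particular, a positive constant is DMTTF. The function $K_X$ is concave, and
\begin{equation}\label{basic}
\rho_{X/c}(t)=c\,\rho_X(ct),\qquad\quad X\le_{\rm st}Y\ \Longrightarrow\ \rho_Y\le\rho_X .
\end{equation}
We write $f_X$ for the derivative of $F$, which exists almost everywhere (a.e.), and $r_X=f_X/\Fb$ where $\Fb>0$.

\begin{lemma}\label{L1}
The function $\rho_X$ is increasing on an interval if and only if $f_X\ge\rho_X\Fb$ a.e. on that interval.
\end{lemma}

\begin{proof}
The function $\rho_X$ is the product of the increasing function $F$ and the positive, locally Lipschitz function $1/K_X$. So the singular part of $d\rho_X$ is nonnegative. Its absolutely continuous part has density $(f_X-\rho_X\Fb)/K_X$.
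\end{proof}

The main analytic step is the following inequality for a single DMTTF distribution.

\begin{lemma}\label{L2}
Let $X$ be DMTTF with distribution function $F$. Let $b>0$ satisfy $\Fb(b)>0$, let $0<u<1$, and put
\begin{equation*}
\Psi_u(x)=\Fb(x)+b\rho_X(b)\int_u^1\Fb(sx)\,ds,
\end{equation*}
with $\Psi_u(\infty)=\Fb(\infty)=0$. Then, for $b\le z<c\le\infty$,
\begin{equation*}
\Psi_u(z)-\Psi_u(c)\le\Fb(uz)\left(1-\frac{\Fb(c)}{\Fb(b)}\right).
\end{equation*}
\end{lemma}

\begin{proof}
Define
\begin{equation*}
a=\rho_X(z),\qquad \gamma=\big(a-\rho_X(uz)\big)K_X(uz)\ge0,\qquad \Phi(x)=\gamma+az\int_u^1\Fb(sx)\,ds .
\end{equation*}
Then $\Phi(z)=\gamma+a(K_X(z)-K_X(uz))=F(z)-F(uz)$, that is, $\Fb(z)+\Phi(z)=\Fb(uz)$. Since $b\rho_X(b)\le az$,
\begin{equation*}
\Psi_u(z)-\Psi_u(c)\le\Fb(z)+\Phi(z)-\Fb(c)-\Phi(c)=\Fb(uz)-\big(\Fb(c)+\Phi(c)\big).
\end{equation*}
This proves the lemma if $\Fb(c)=0$. If $\Fb(c)>0$, it suffices to show that
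\begin{equation}\label{Phi}
\Phi(c)\ge\frac{\Fb(c)}{\Fb(z)}\,\Phi(z),
\end{equation}
because then $\Fb(c)+\Phi(c)\ge\Fb(uz)\Fb(c)/\Fb(z)\ge\Fb(uz)\Fb(c)/\Fb(b)$. If $a=0$ then $\Phi\equiv0$, so assume $a>0$.

Let $W$ be the lifetime whose reliability function $\Gb$ equals $\Fb$ on $[0,z]$ and equals $\Fb(z)e^{-a(x-z)}$ for $x\ge z$. Then $\rho_W=\rho_X$ on $(0,z]$ and $\rho_W=a$ on $[z,\infty)$. Put
\begin{equation*}
J(x)=\int_u^1\Gb(sx)\,ds=\frac{K_W(x)-K_W(ux)}{x},\qquad \widetilde\Phi(x)=\gamma+azJ(x),
\end{equation*}
so that $\widetilde\Phi(z)=\Phi(z)$. By Lemma \ref{L1}, the increasing function $-\log\Fb$ has derivative at least $a$ a.e. on $(z,c)$. Hence $\Fb/\Gb$ is decreasing on $[0,c]$ and is at most $1$ there. It follows that
\begin{equation}\label{compare}
\Phi(c)\ge\frac{\Fb(c)}{\Gb(c)}\,\widetilde\Phi(c).
\end{equation}

The function $J$ is locally Lipschitz and $J(x)\le(1-u)\Gb(ux)$. Therefore, for a.e. $x>z$,
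\begin{align*}
-xJ'(x)&=J(x)-\Gb(x)+u\Gb(ux)\\
&\le G(x)-G(ux)\\
&=axJ(x)+\big(a-\rho_W(ux)\big)K_W(ux).
\end{align*}
Here $0\le a-\rho_W(ux)\le a-\rho_X(uz)$, and $K_W(ux)\le(x/z)K_X(uz)$ by concavity. So the last term is at most $(x/z)\gamma$, which gives $-zJ'\le\widetilde\Phi$. Thus $\widetilde\Phi'\ge-a\widetilde\Phi$ a.e. on $(z,\infty)$, and
\begin{equation*}
\widetilde\Phi(c)\ge e^{-a(c-z)}\,\widetilde\Phi(z)=\frac{\Gb(c)}{\Fb(z)}\,\Phi(z).
\end{equation*}
Together with (\ref{compare}), this proves (\ref{Phi}).
\end{proof}

We next consider the effect of adding one component to a system. Let $X$ and $Y_1\le\cdots\le Y_k$ be DMTTF lifetimes, with $X$ independent of $(Y_1,\ldots,Y_k)$. Let $0<b_1<\cdots<b_k<b_{k+1}=\infty$ and
\begin{equation}\label{T}
T=\max_{1\le j\le k}\min(X/b_j,\,Y_j).
\end{equation}
Denote the reliability functions of $X$, $Y_j$ and $T$ by $\Fb$, $H_j$ and $H$. With $H_0=0$, put
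\begin{equation*}
P_j(t)=\Fb(b_jt)-\Fb(b_{j+1}t)\ge0,\qquad \Delta_j(t)=H_j(t)-H_{j-1}(t)\ge0 .
\end{equation*}
On the event $\{b_jt<X\le b_{j+1}t\}$ we have $T>t$ if and only if $Y_j>t$. Hence
\begin{equation}\label{H}
H(t)=\sum_{j=1}^kP_j(t)H_j(t)=\sum_{j=1}^k\Fb(b_jt)\Delta_j(t).
\end{equation}

\begin{lemma}\label{L3}
For $T$ as in (\ref{T}) and every $t>0$,
\begin{equation*}
\Fb(b_1t)\rho_T(t)\le b_1\Fb(b_1t)\rho_X(b_1t)+\sum_{j=1}^kP_j(t)\rho_{Y_j}(t).
\end{equation*}
\end{lemma}

\begin{proof}
By (\ref{basic}) we may divide all lifetimes by $t$ and take $t=1$. Write $b=b_1$; we may assume $\Fb(b)>0$. Put
\begin{equation*}
\lambda=b\rho_X(b),\qquad \rho_j=\rho_{Y_j}(1),\qquad \overline\rho=\frac1{\Fb(b)}\sum_{j=1}^kP_j(1)\rho_j .
\end{equation*}
We must show that $\rho_T(1)\le\lambda+\overline\rho$.

Let $\nu$ be the measure on $(0,1]$ with density $\lambda$ on $(0,1)$ and a unit mass at $1$. Then
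\begin{equation*}
\int\sum_jP_j\,d\nu=\int\Fb(bs)\,\nu(ds)=\rho_X(b)K_X(b)+\Fb(b)=1,
\end{equation*}
while $\int H\,d\nu=\lambda K_T(1)+H(1)$. Since $Y_j$ is DMTTF, $1-H_j(s)\le\rho_j\int_0^sH_j(u)\,du$ for $s\le1$. By (\ref{H}) and Fubini's theorem,
\begin{align}
1-H(1)-\lambda K_T(1)&=\int\sum_jP_j(s)\big(1-H_j(s)\big)\,\nu(ds)\nonumber\\
&\le\int_0^1\sum_j\rho_jH_j(u)\big[\Psi_u(b_j)-\Psi_u(b_{j+1})\big]\,du,\label{fubini}
\end{align}
where we used $\int_{(u,1]}\Fb(sx)\,\nu(ds)=\Psi_u(x)$.

Set $\rho_{k+1}=0$ and $d_l=\rho_l-\rho_{l+1}$. By (\ref{basic}), $d_l\ge0$. Substitute $\rho_j=\sum_{l\ge j}d_l$ and $H_j=\sum_{m\le j}\Delta_m$ in the last integrand, and sum over $j$ first. By Lemma \ref{L2}, the integrand becomes
\begin{align*}
\sum_{m\le l}d_l\,\Delta_m(u)\big[\Psi_u(b_m)-\Psi_u(b_{l+1})\big]
&\le\sum_{m=1}^k\Delta_m(u)\Fb(b_mu)\ \sum_{l=1}^kd_l\left(1-\frac{\Fb(b_{l+1})}{\Fb(b)}\right)\\
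&=H(u)\,\overline\rho .
\end{align*}
The last equality uses (\ref{H}) and $\Fb(b)-\Fb(b_{l+1})=\sum_{j\le l}P_j(1)$. So (\ref{fubini}) gives $1-H(1)\le(\lambda+\overline\rho)K_T(1)$, as required.
\end{proof}

We can now prove the closure theorem. Induction on the number of components and approximation by scaled coherent life functions are familiar from the IFRA theory (Birnbaum et al., 1966; Block and Savits, 1980). The new ingredient is Lemma \ref{L3}.

\begin{theorem}\label{main}
Let $X_1,\ldots,X_n$ be independent DMTTF lifetimes, and let $\psi:(0,\infty)^n\to(0,\infty)$ be subhomogeneous and increasing in each coordinate. Then $\psi(X_1,\ldots,X_n)$ is DMTTF.
\end{theorem}

\begin{proof}
\emph{Step 1: the lifetime $T$ in (\ref{T}) is DMTTF.} Apply Lemma \ref{L3} to the lifetime $\max_{j\ge m}\min(X/b_j,Y_j)$, which is at most $T$. By (\ref{basic}), for $m=1,\ldots,k$,
\begin{equation*}
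\Fb(b_mt)\rho_T(t)\le b_m\Fb(b_mt)\rho_X(b_mt)+\sum_{j\ge m}P_j(t)\rho_{Y_j}(t).
\end{equation*}
Multiply by $\Delta_m(t)$ and sum over $m$. By (\ref{H}) and Lemma \ref{L1}, for a.e. $t$,
\begin{align*}
H(t)\rho_T(t)&\le\sum_mb_m\Fb(b_mt)\rho_X(b_mt)\Delta_m(t)+\sum_jP_j(t)H_j(t)\rho_{Y_j}(t)\\
&\le\sum_mb_mf_X(b_mt)\Delta_m(t)+\sum_jP_j(t)f_{Y_j}(t).
\end{align*}
Differentiating (\ref{H}) shows that the last expression equals $f_T(t)$ a.e. So $T$ is DMTTF by Lemma \ref{L1}.

\emph{Step 2: for every finite nonempty $B\subset(0,\infty)^n$, the lifetime}
\begin{equation*}
T_B=\max_{\beta\in B}\ \min_{1\le i\le n}X_i/\beta_i
\end{equation*}
\emph{is DMTTF.} We use induction on $n$. For $n=1$ this is (\ref{basic}). For $n>1$, let $b_1<\cdots<b_k$ be the distinct last coordinates of the points of $B$, and put
\begin{equation*}
Y_j=\max_{\beta\in B,\ \beta_n\le b_j}\ \min_{i<n}X_i/\beta_i .
\end{equation*}
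These lifetimes increase with $j$, are jointly independent of $X_n$, and are DMTTF by the induction hypothesis. Since $T_B=\max_j\min(X_n/b_j,Y_j)$, Step 1 applies.

\emph{Step 3: general $\psi$.} We claim that
\begin{equation}\label{rep}
\psi(\mathbf x)=\sup_{\mathbf y}\ \psi(\mathbf y)\min(1,\,x_1/y_1,\ldots,x_n/y_n),
\end{equation}
where $\mathbf y$ runs over the points with positive rational coordinates. If $c$ denotes the minimum in (\ref{rep}), then $\mathbf x\ge c\mathbf y$, so $\psi(\mathbf x)\ge c\,\psi(\mathbf y)$. Letting $\mathbf y$ decrease to $\mathbf x$ gives the reverse inequality.

Enumerate the points $\mathbf y$, and let $T_N$ be the maximum of the first $N$ terms in (\ref{rep}), evaluated at $(X_1,\ldots,X_n)$. By Step 2, applied with the additional DMTTF lifetime $X_{n+1}\equiv1$, each $T_N$ is DMTTF. Now $T_N$ increases to $T=\psi(X_1,\ldots,X_n)$, so $P(T_N>t)$ increases to $P(T>t)$ for every $t$. Hence $\rho_{T_N}\to\rho_T$ pointwise, and $\rho_T$ is increasing.
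\end{proof}

Increasing subhomogeneous functions are closed under composition, and they include minima, maxima and sums. A coherent system with minimal path sets $Q_1,\ldots,Q_k$ has lifetime $\max_j\min_{i\in Q_j}X_i$. This gives the following corollary.

\begin{cor}
Every coherent system of independent DMTTF components is DMTTF. So is every lifetime formed from independent DMTTF lifetimes by finitely many minima, maxima and sums, with repetitions allowed.
\end{cor}

The corollary covers coherent systems with cold standby spares, and shortest and longest path lengths in a network with independent DMTTF arc lengths. It also covers components made dependent by common causes of failure, each component lifetime being the minimum of some of a set of independent DMTTF shock times.

The next two examples show the limits of Theorem \ref{main}.

\begin{example}
Subhomogeneity cannot be dropped. Let $n=1$, let $\psi$ be strictly increasing, and let $X$ be exponential with rate $\varepsilon$. Then
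\begin{equation*}
\varepsilon M_{\psi(X)}(\psi(x))=\frac{\varepsilon\,E\psi(\min(X,x))}{1-e^{-\varepsilon x}}\longrightarrow\frac{\psi(x)}x\qquad\mbox{as }\varepsilon\to0 .
\end{equation*}
If $\psi$ preserves the DMTTF property, then $\psi(x)/x$ is therefore decreasing, which means that $\psi$ is subhomogeneous.
\end{example}

\begin{example}
Ross (1979) considered independent components whose states decrease over time and whose passage times to every level are IFRA. He showed that an increasing function of the states again has IFRA passage times. This is false with DMTTF in place of IFRA.

Let $U$ be exponential with rate $4$, let $q=1-e^{-4}$, and let $V=1+(4/q)\max(U-1,0)$. Then $V\ge U$. Also $\rho_V=0$ on $(0,1)$ and $\rho_V=q$ on $[1,\infty)$, so both $U$ and $V$ are DMTTF. We note that $V$ is not NBU, because $P(V>2)=e^{-4-q}>P(V>1)^2$.

Let a component be in state $2$ before $U$, in state $1$ from $U$ to $V$, and in state $0$ afterwards. Take two independent such components, and let $T$ be the time at which the sum of their states drops below $3$. With $u(t)=P(U>t)$ and $v(t)=P(V>t)$, we have $P(T>t)=2u(t)v(t)-u(t)^2$. It follows that $K_T(1)\le3/8$, $P(T>1)=e^{-8}$ and
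\begin{equation*}
r_T(1+)=2q<2<\tfrac83(1-e^{-8})\le\rho_T(1).
\end{equation*}
By Lemma \ref{L1}, $T$ is not DMTTF.
\end{example}

\section{Ageing classes between IFRA and DMTTF}

For a real number $\theta$, a reliability function $H$ and an age $t>0$ with $H(t)>0$, define
\begin{equation*}
\ell_\theta(p)=\int_p^1v^{\theta-1}\,dv,\qquad A_\theta(H;t)=\frac{\ell_\theta(H(t))}{\int_0^tH(s)^\theta\,ds}.
\end{equation*}
If $H$ is absolutely continuous, $A_\theta(H;t)$ is the average of the failure rate over $(0,t)$ with weight $H^\theta$. Let $\mathcal D_\theta$ be the class of life distributions for which $A_\theta(H;\cdot)$ is increasing on $\{t>0:H(t)>0\}$. Since $A_0(H;t)=-t^{-1}\log H(t)$ and $A_1=\rho$,
\begin{equation*}
\mathcal D_0=\mbox{IFRA},\qquad \mathcal D_1=\mbox{DMTTF}.
\end{equation*}
With $r=-H'/H$, we have $A_\theta'=H^\theta(r-A_\theta)/\int_0^tH^\theta$ a.e. So, as in Lemma \ref{L1},
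\begin{equation}\label{crit}
H\in\mathcal D_\theta\iff r(t)\ge A_\theta(H;t)\ \mbox{ for a.e. $t$ with }H(t)>0 .
\end{equation}
Each class contains the exponential distributions. For $0<p<1$, the class $\mathcal D_\theta$ also contains
\begin{equation*}
S_{p,\theta}(t)=\begin{cases}1,&t<1,\\ p\,e^{-\ell_\theta(p)(t-1)},&t\ge1,\end{cases}
\end{equation*}
for which $A_\theta$ equals $0$ on $(0,1)$ and $\ell_\theta(p)$ on $[1,\infty)$.

The classes grow strictly with $\theta$. To see this, let $H\in\mathcal D_\theta$, $\delta>0$ and $L(s)=\ell_\theta(H(s))$. Then $L(s)\le A_\theta(H;t)\int_0^sH^\theta$ for all $s\le t$. Since $H(s-)^\delta$ is nonnegative and decreasing,
\begin{equation*}
\ell_{\theta+\delta}(H(t))\le\int_{(0,t]}H(s-)^\delta\,dL(s)\le A_\theta(H;t)\int_0^tH(s)^{\theta+\delta}\,ds .
\end{equation*}
Thus $A_{\theta+\delta}\le A_\theta\le r$ a.e., and $H\in\mathcal D_{\theta+\delta}$. The inclusion is strict because $\ell_{\theta+\delta}(p)<\ell_\theta(p)$, so that $S_{p,\theta+\delta}$ violates (\ref{crit}) just after $t=1$.

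Now consider a coherent system with lifetime $T$ and independent components with reliability functions $\Fb_1,\ldots,\Fb_n$. Its reliability function is $H(t)=h(\Fb_1(t),\ldots,\Fb_n(t))$, where $h$ is the multilinear reliability polynomial. When $H(t)>0$, put
\begin{equation*}
\pi_i(t)=\frac{p_i\,\partial_ih(\mathbf p)}{h(\mathbf p)},\qquad p_j=\Fb_j(t).
\end{equation*}
This is the conditional probability, given that the system works at age $t$, that it would fail if component $i$ failed. By the chain rule,
\begin{equation}\label{rate}
r_T(t)=\sum_{i=1}^n\pi_i(t)\,r_{X_i}(t)\quad\mbox{a.e.}
\end{equation}
Here and below, terms with coefficient zero are omitted. The next theorem shows that the same weights control the largest past average
\begin{equation*}
A^*_\theta(H;t)=\sup_{0<s\le t}A_\theta(H;s).
\end{equation*}
It makes no ageing assumption. Its form was suggested by the influence inequality of O'Donnell et al. (2005), and its proof uses pivotal decomposition as in Birnbaum et al. (1966).

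\begin{theorem}\label{ineq}
Let $0\le\theta\le1$. For every coherent system of independent components and every $t$ with $H(t)>0$,
\begin{equation*}
A^*_\theta(H;t)\le\sum_{i=1}^n\pi_i(t)\,A^*_\theta(\Fb_i;t).
\end{equation*}
In particular, for $\theta=1$,
\begin{equation}\label{mttf}
\frac1{\inf_{s\le t}M_T(s)}\le\sum_{i=1}^n\frac{\pi_i(t)}{\inf_{s\le t}M_{X_i}(s)} .
\end{equation}
\end{theorem}

\begin{proof}
Fix $t$ and write $R(S)=A^*_\theta(S;t)$. For reliability functions $S_0,S_1$ that are positive at $t$, the constant $1$ being allowed, we claim:
\begin{itemize}
\item[(a)] if $S_0\le S_1$ on $[0,t]$, then $R(S_1)\le R(S_0)$;
\item[(b)] $R(S_0S_1)\le R(S_0)+R(S_1)$;
\item[(c)] if $S_0\le S_1$, $p,q\ge0$ and $p+q=1$, then $R(qS_0+pS_1)\le qR(S_0)+pR(S_1)$.
\end{itemize}
Part (a) is immediate. For $\theta=0$, parts (b) and (c) follow from the additivity and convexity of $-\log$. For $0<\theta\le1$ we have $A_\theta(S;s)=A_1(S^\theta;s)/\theta$ and $(qS_0+pS_1)^\theta\ge qS_0^\theta+pS_1^\theta$. So it is enough to prove (b) and (c) for $\theta=1$.

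Let $U$ and $V$ be independent with reliability functions $S_0$ and $S_1$, and let $s\le t$. Conditioning on $V$ gives
\begin{equation*}
P\big(U\le\min(V,s)\big)\le R(S_0)\,EK_U(\min(V,s))=R(S_0)\,E\min(U,V,s).
\end{equation*}
Adding the same inequality with $U$ and $V$ interchanged proves (b). In case (c), $\rho_U\ge\rho_V$ and $K_U\le K_V$. Hence, at each $s\le t$,
\begin{equation*}
1-qS_0-pS_1=q\rho_UK_U+p\rho_VK_V\le(q\rho_U+p\rho_V)(qK_U+pK_V),
\end{equation*}
which proves (c).

We now show by induction on $n$ that
\begin{equation}\label{ind}
h(\mathbf p)R(H)\le\sum_{i=1}^np_i\,\partial_ih(\mathbf p)\,R(\Fb_i)
\end{equation}
for every increasing structure function, including the two constant ones. For $n=0$ both sides vanish. For $n\ge1$, let $H_0\le H_1$ be the reliability functions of the system with component $n$ permanently failed and permanently working. Put $h_j=H_j(t)$, $p=p_n$ and $q=1-p$. Then
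\begin{equation*}
H=F_nH_0+\Fb_nH_1,\qquad h(\mathbf p)=h_0+p(h_1-h_0).
\end{equation*}
On $[0,t]$ we have both $H\ge qH_0+pH_1$ and $H\ge\Fb_nH_1$. Use (a) and (c) with the first bound, and (a) and (b) with the second:
\begin{align*}
h(\mathbf p)R(H)&\le h_0\big[qR(H_0)+pR(H_1)\big]+p(h_1-h_0)\big[R(\Fb_n)+R(H_1)\big]\\
&=q\,h_0R(H_0)+p\,h_1R(H_1)+p(h_1-h_0)R(\Fb_n).
\end{align*}
Apply the induction hypothesis to $h_0R(H_0)$ and $h_1R(H_1)$. Since $\partial_nh=h_1-h_0$ and $\partial_ih=q\,\partial_ih_0+p\,\partial_ih_1$ for $i<n$, we obtain (\ref{ind}).
\end{proof}

Equality holds in Theorem \ref{ineq} for a series system of exponential components. For DMTTF components, (\ref{mttf}) reads
\begin{equation*}
M_T(t)\ge\left(\sum_{i=1}^n\frac{\pi_i(t)}{M_{X_i}(t)}\right)^{-1}.
\end{equation*}
This bound needs only the reliability and the MTTF of each component at the single age $t$. We now determine exactly which of the classes $\mathcal D_\theta$ are closed.

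\begin{theorem}\label{scale}
The class $\mathcal D_\theta$ is closed under the formation of coherent systems of independent components if and only if $0\le\theta\le1$. For every other $\theta$, closure already fails for a parallel system of two components.
\end{theorem}

\begin{proof}
Let $0\le\theta\le1$ and let the components belong to $\mathcal D_\theta$. Then $r_{X_i}(t)\ge A_\theta(\Fb_i;t)=A^*_\theta(\Fb_i;t)$ a.e. By (\ref{rate}) and Theorem \ref{ineq}, $r_T(t)\ge A_\theta(H;t)$ a.e. So $H\in\mathcal D_\theta$ by (\ref{crit}).

Let $\theta>1$, and put two components with reliability function $S_{p,\theta}$ in parallel. Then
\begin{align*}
A_\theta(H;1)&=\ell_\theta(2p-p^2)\ge\frac{1-(2p)^\theta}{\theta},\\
r_T(1+)&=\ell_\theta(p)\,\frac{2-2p}{2-p}\le\frac{1-p/2}{\theta}.
\end{align*}
For small $p$ we have $(2p)^\theta<p/2$, so (\ref{crit}) fails just after $t=1$.

Let $\theta<0$, and put $S_{p,\theta}$ in parallel with an exponential component of rate $1$. As $p\to0$, we have $\ell_\theta(p)\to\infty$ and
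\begin{equation*}
A_\theta(H;1)\to\ell_\theta(e^{-1})=\frac{e^{|\theta|}-1}{|\theta|}>1 .
\end{equation*}
Fix $p$ such that $\ell_\theta(p)>1$ and $A_\theta(H;1)>1$. Then $r_T(t)\to1$ as $t\to\infty$. But $H\in\mathcal D_\theta$ would force $r_T(t)\ge A_\theta(H;1)$ for a.e. $t>1$, a contradiction.
\end{proof}

Thus IFRA and DMTTF are the two ends of the range of closed classes in this family. Both ends are also closed under increasing subhomogeneous functions. We do not know whether this stronger property holds for $0<\theta<1$.

\section{Location of a trend change}

We return to components whose MTTF is not monotone. The first result shows that the MTTF of a system cannot begin to rise before that of one of its components does.

\begin{theorem}\label{early}
Let $T$ be formed from independent lifetimes $X_1,\ldots,X_n$ by finitely many minima, maxima and sums, with repetitions allowed. If every $M_{X_i}$ is decreasing on $(0,\tau]$, then so is $M_T$. In particular, if the $X_i$ are DIMTTF with turning points $\tau_i>0$, then $M_T$ is decreasing on $(0,\min_i\tau_i]$.
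\end{theorem}

\begin{proof}
Let $X_i'=\min(X_i,\tau)$. Then $\rho_{X_i'}=\rho_{X_i}$ on $(0,\tau)$, and $\rho_{X_i'}=1/K_{X_i}(\tau)\ge\rho_{X_i}(\tau)$ on $[\tau,\infty)$. So $X_i'$ is DMTTF. By Theorem \ref{main}, the lifetime $T'$ formed from the $X_i'$ by the same operations is DMTTF. Induction on the number of operations gives $\min(T',\tau)=\min(T,\tau)$, so $\rho_T=\rho_{T'}$ on $(0,\tau)$. Finally, $\rho_T(\tau)\ge\rho_T(\tau-)$.
\end{proof}

For an IDMTTF lifetime $X$ with distribution function $F$, put $\lambda_X=1/M_X(0+)\in[0,\infty]$ and
\begin{equation*}
t^*_X=\inf\big\{t\ge0:\ f_X(s)\ge\lambda_X\Fb(s)\mbox{ for a.e. }s>t\big\},
\end{equation*}
with $\infty\cdot0=0$ and $\inf\emptyset=\infty$. For a BFR distribution, $\lambda_X=r_X(0+)$, and $t^*_X$ is the age at which the failure rate returns to its initial level. The next theorem shows that this age is the exact bound on the optimal replacement age over all coherent structures.

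\begin{theorem}\label{late}
\begin{itemize}
\item[(i)] If $T$ is the lifetime of a coherent system of independent IDMTTF components $X_1,\ldots,X_n$, then $M_T$ is decreasing on $(\max_it^*_{X_i},\infty)$.
\item[(ii)] Let $X$ be IDMTTF and $0\le t<t^*_X$. Let $T_N$ be the lifetime of a series system of $N$ independent copies of $X$. Then, for all large $N$, $M_{T_N}$ is not decreasing on $(t,\infty)$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Let $X$ be one of the components, with turning point $\tau$. Since $\rho_X$ first decreases and then increases,
\begin{equation*}
\sup_{s\le t}\rho_X(s)=\max\big(\lambda_X,\rho_X(t)\big).
\end{equation*}
We have $\rho_X\le\lambda_X$ on $(0,\tau]$, and $f_X\ge\rho_X\Fb$ a.e. on $(\tau,\infty)$. Hence $r_X(t)\ge\sup_{s\le t}\rho_X(s)$ for a.e. $t>t^*_X$ with $\Fb(t)>0$. By (\ref{rate}) and Theorem \ref{ineq} with $\theta=1$, we get $r_T(t)\ge\rho_T(t)$ for a.e. $t>\max_it^*_{X_i}$ with $H(t)>0$. Lemma \ref{L1} completes the proof of (i).

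(ii) The set $E=\{s>t:f_X(s)<\lambda_X\Fb(s)\}$ has positive Lebesgue measure; in particular $\lambda_X>0$. Let $0<\lambda<\lambda_X$. As $x\downarrow0$, $K_X(x)/x\to1$ and so $F(x)/x\to\lambda_X$. Thus $\Fb(x)\le e^{-\lambda x}$ on some interval $[0,\delta]$ with $\delta>0$. For fixed $s>0$,
\begin{equation*}
\frac{\rho_{T_N}(s)}N=\frac{1-\Fb(s)^N}{N\int_0^s\Fb(x)^N\,dx}\ge\frac{1-\Fb(s)^N}{1/\lambda+Nse^{-N\lambda\delta}}\longrightarrow\lambda .
\end{equation*}
So $\liminf_N\rho_{T_N}(s)/N\ge\lambda_X$. Since $r_{T_N}=Nr_X$, each $s\in E$ satisfies $r_{T_N}(s)<\rho_{T_N}(s)$ for all large $N$. For all large $N$ this inequality therefore holds on a subset of $E$ of positive measure, and Lemma \ref{L1} applies.
\end{proof}

For example, take components with the bathtub failure rate $r(t)=a-bt+ct^2$, where $a,b,c>0$ and $b^2<4ac$. Then $t^*_X=b/c$. For any coherent system of such components, no replacement age beyond $b/c$ gives a larger MTTF than $b/c$ itself. By part (ii), $b/c$ is the smallest age beyond which the MTTF of every such system is decreasing.

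These results also answer the question raised in the Introduction. Suppose that the MTTF of a coherent or cold standby system of independent components is larger at age $t$ than at some earlier age. By Theorem \ref{early}, the structure alone cannot be the cause: the MTTF of at least one component must itself rise somewhere on $(0,t]$.

\section*{References}
{\small
\begin{description}
\item Barlow, R.E., Proschan, F., 1965. Mathematical theory of reliability. Wiley, New York.

\item Barlow, R.E., Proschan, F., 1975. Statistical theory of reliability and life testing. Holt, Rinehart and Winston, New York.

\item Birnbaum, Z.W., Esary, J.D., Marshall, A.W., 1966. A stochastic characterization of wear-out for components and systems. \emph{Ann. Math. Statist.} 37, 816--825.

\item Block, H.W., Savits, T.H., 1976. The IFRA closure problem. \emph{Ann. Probab.} 4, 1030--1032.

\item Block, H.W., Savits, T.H., 1980. Multivariate increasing failure rate average distributions. \emph{Ann. Probab.} 8, 793--801.

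\item Esary, J.D., Marshall, A.W., Proschan, F., 1970. Some reliability applications of the hazard transform. \emph{SIAM J. Appl. Math.} 18, 849--860.

\item Izadi, M., Fathimanesh, S., 2018. Testing exponentiality against a trend change in mean time to failure in age replacement. arXiv:1810.11480.

\item Izadi, M., Sharafi, M., Khaledi, B., 2018. New nonparametric classes of distributions in terms of mean time to failure in age replacement. \emph{J. Appl. Probab.} 55, 1238--1248.

\item Izadkhah, S., Amini-Seresht, E., Balakrishnan, N., 2022. Preservation properties of some reliability classes by lifetimes of coherent and mixed systems and their signatures. \emph{Probab. Engrg. Inform. Sci.}, published online 23 September 2022.

\item Kayid, M., Ahmad, I.A., Izadkhah, S., Abouammoh, A.M., 2013. Further results involving the mean time to failure order, and the decreasing mean time to failure class. \emph{IEEE Trans. Reliab.} 62, 670--678.

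\item Khan, R.A., Bhattacharyya, D., Mitra, M., 2021. On classes of life distributions based on the mean time to failure function. \emph{J. Appl. Probab.} 58, 289--313.

\item Klefsj\"o, B., 1982. On aging properties and total time on test transforms. \emph{Scand. J. Statist.} 9, 37--41.

\item Knopik, L., 2005. Some results on the ageing class. \emph{Control Cybern.} 34, 1175--1180.

\item Knopik, L., 2006. Characterization of a class of lifetime distributions. \emph{Control Cybern.} 35, 407--414.

\item Li, X., Xu, M., 2008. Reversed hazard rate order of equilibrium distributions and a related aging notion. \emph{Stat. Papers} 49, 749--767.

\item O'Donnell, R., Saks, M., Schramm, O., Servedio, R.A., 2005. Every decision tree has an influential variable. \emph{Proc. 46th IEEE Symp. Found. Comput. Sci.}, 31--39.

\item Ross, S.M., 1979. Multivalued state component systems. \emph{Ann. Probab.} 7, 379--383.
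\end{description}
}

\end{document}
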